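# On the generalization error of large margin hierarchical classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Shen and Pan (2009) bound the Bayesian regret of a large margin hierarchical classifier through the bracketing entropy of the decision functions that respect the hierarchy. We show by a counterexample that their theorem is false as printed, and give a short, self-contained proof of a corrected form with the same rate and exponent. The proof rests on two observations. Free intercepts make the constrained entropy control the unconstrained one, so no discretization analysis is needed. Chaining along increasing lower brackets has nonnegative increments, so no adaptive truncation is needed. For a fixed hierarchy, the original smoothness assumption, the condition on the number of support points and the $n^{-1}$ term in the probability bound all disappear.

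*Key words:* Bracketing entropy, Chaining, Directed acyclic graph, Generalization, Structured learning

## 1 Introduction

In problems such as gene function prediction, an input that belongs to a class also belongs to every ancestor of that class. Wang, Shen and Pan (2009), hereafter WSP, build this requirement into a large margin classifier. Their Theorem 1 bounds its regret by the complexity of the functions that obey the hierarchy everywhere. The classifier itself obeys the hierarchy only at finitely many support points, and a proof has to bridge this gap.

In the literature, the only argument we know is that of WSP. It controls the smoothness of the estimate, the mass outside the convex hull of the data and the error of a fine grid. It then invokes Theorem 1 of Shen and Wang (2007), which rests on a bracketing inequality of the type in Shen and Wong (1994). The standard proofs of such inequalities use adaptive truncation; see Ossiander (1987), Pollard (2002) and van de Geer and Lederer (2013).

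This article replaces all of these steps by two short lemmas, whose only probabilistic tool is Markov's inequality. Several ingredients are known. Increasing lower brackets, and our way of summing their entropies, appear in Section 6 of van de Geer and Lederer (2013), where truncation follows. The sub-Gaussian lower tail of nonnegative variables is in Maurer (2003). We have not seen the two combined to remove truncation. Truncating the loss and slicing the class by risk and penalty are standard, as in Shen and Wang (2007). Shifting intercepts to meet kernel shape constraints was used by Aubin-Frankowski and Szabó (2020).

Since the printed theorem is false, our statement necessarily differs from it. There are three changes.

1. Assumption B is required on the class over which the cost is minimized. WSP state it on a smaller class but use it on this one. Example 1 shows that the smaller class does not suffice.
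2. The upper limit of the entropy integral in Assumption C uses $\min(\beta,1)$ for $\beta$. This changes nothing when $\beta\le1$, as in all examples of WSP. Example 2 shows that the printed limit can fail when $\beta>1$.
3. Constants are specified. The constants $a_4,a_5$, left open by WSP, must lie below an explicit threshold, and the constant $a_1$ in the conclusion is enlarged by a fixed factor.

Our constants depend on the number $K$ of classes. Proposition 1 removes this dependence under further conditions.

Section 2 sets out the problem and Section 3 describes the argument. Section 4 gives the rate of convergence and the examples, and Section 5 is a discussion. The theorem and all proofs are in the Appendices.

## 2 Hierarchical classification

Let $Z_1,\dots,Z_n$ be independent copies of $Z=(X,Y)$, where $X\in\mathcal X\subseteq\mathbb R^p$ and $Y\in\{-1,1\}^K$. The classes are the non-root nodes of a directed acyclic graph, numbered so that parents precede children. Write $par(j)$ for the non-root parents of node $j$.

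Decision vectors $f=(f_1,\dots,f_K)$ range over $\mathcal F=\mathcal F_1^K$, where $\mathcal F_1$ is a nonrandom class that may depend on $n$. As in the linear and kernel classifiers of WSP, intercepts are free: if $h\in\mathcal F_1$ and $b\in\mathbb R$, then $h+b\in\mathcal F_1$ and the kernel seminorm satisfies $\|h+b\|_{\mathcal K}=\|h\|_{\mathcal K}$. For a nonincreasing margin loss $V\ge0$, put

$$L(f,z)=\frac1K\sum_{j=1}^KV(y_jf_j(x)),\qquad J(f)=\frac1{2K}\sum_{j=1}^K\|f_j\|_{\mathcal K}^2 .$$

The hierarchical constraints are

$$f_k(x)\ge f_j(x)\quad\text{for all } j \text{ and all } k\in par(j).\tag{1}$$

Let $\bar{\mathcal F}$ consist of the $f\in\mathcal F$ that satisfy (1) on $\mathcal X$. Let $\tilde{\mathcal F}\supseteq\bar{\mathcal F}$ consist of those that satisfy (1) at $m$ support points of $\mathcal X$, which may depend on the data. For $\lambda>0$, the estimate $\hat f$ minimizes

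$$n^{-1}\sum_{i=1}^nL(f,Z_i)+\lambda J(f)\quad\text{over } f\in\tilde{\mathcal F}.\tag{2}$$

The generalization error is $GE(f)=K^{-1}\sum_jP(Y_j\ne\operatorname{sign}f_j(X))$. The Bayesian regret is $e(f,\bar f)=GE(f)-GE(\bar f)$, where $\bar f_j(x)=\operatorname{sign}(P(Y_j=1\mid X=x)-1/2)$.

## 3 Proposed argument

### 3.1 Removing the constraints

Any single function $f_j$ is the $j$th component of a vector in $\bar{\mathcal F}$: place copies of it far above at earlier nodes and far below at later ones. As the spacing grows, the truncated losses at the other nodes cease to depend on $f_j$. Brackets for $\bar{\mathcal F}$ therefore give brackets for each node, and hence for $\mathcal F$. This is Lemma 1, and it makes the support points irrelevant.

### 3.2 Chaining from below

We only need to show that empirical losses do not fall far below their means. Approximate each loss from below by an increasing sequence of brackets. The increments are nonnegative, so their lower tails are controlled by second moments alone. Ordinary chaining then applies. This is Lemma 2.

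## 4 Statistical learning theory

### 4.1 Rate of convergence

**Corollary 1** *In the setting of Theorem 1 in Appendix A, with constants independent of $n$, suppose that $\inf_n n(\lambda J^*)^{2-\min(\beta,1)}>0$. Then*

$$e(\hat f,\bar f)=O_p(\delta_n^{2\alpha})\quad\text{and}\quad Ee(\hat f,\bar f)=O(\delta_n^{2\alpha}).$$

As in WSP, $\delta_n$ is determined by the approximation error and the entropy of the fully constrained class $\bar{\mathcal F}$.

### 4.2 Theoretical examples

Both examples use the hinge loss $V(z)=(1-z)_+$ and satisfy the printed Assumptions A–D of WSP. They are verified in Appendix C.

**Example 1:** Take the hierarchy $1\to2$ and linear learning on $\mathcal X=\mathbb R^2$. Let $\mathbf u=(-1,1)$, $\mathbf v=(2,0)$ and $P(S>s)=s^{-1/2}$ for $s\ge1$. Give probability $1/4$ to each of the following cases.

| $X$ | $\mathbf 0$ | $\mathbf u$ | $\mathbf v$ | $2\mathbf v+S\mathbf u$ |
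|---|---|---|---|---|
| $Y$ | $(-1,-1)$ | $(1,-1)$ | $(1,1)$ | $(1,1)$ |

With $\lambda=n^{-1/2}/20$, the printed theorem gives regret $O_p(n^{-3/2})$. In fact the regret is at least $n^{-5/4}/10$ with probability tending to one, however many support points are placed in the convex hull or bounding box of the data.

**Example 2:** Take $K=1$ and $1<\beta\le2$. Put $k=\lceil n^{1/2}\rceil$, $\tau=k/n$ and $N=\lceil k\tau^{-\beta}\rceil$. Let $X$ be uniform on $\{\pm1,\dots,\pm N\}$, and let $Y$ be $\bar f(X)=\operatorname{sign}X$, flipped independently with probability $1/4$. For each set $G$ of $k$ atoms, let $h_G$ equal $-\bar f$ on $G$ and $(1-\tau)\bar f$ elsewhere. Let $\mathcal F$ consist of all $\bar f+b$ and $h_G+b$, with $\|h\|_{\mathcal K}^2=\operatorname{Var}h(X)$.

With $\lambda=\tau/(2\log n)$, the printed theorem gives regret $O_p((\tau/\log n)^\beta)$. In fact the regret is of order at least $\tau^\beta$ with probability tending to one.

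## 5 Discussion

The proof uses optimality only to compare the cost of $\hat f$ with that of one fixed vector. It allows $m=0$, so it also covers the flat classifier whenever Assumption B holds on $\mathcal F$. In that case, a bound of this type cannot show that a fixed hierarchy improves the rate.

When $K$ grows, our bound with constants free of $K$ requires support points that cover $\mathcal X$, and we do not prove it for the convex hull scheme. We also do not treat the uniform entropy variant mentioned in a remark of WSP.

## Appendix A: Theorem and Technical Assumptions

Write $e_L(f,\bar f)=E(L(f,Z)-L(\bar f,Z))$.

**Assumption A.** (Approximation error) Some $f^*\in\bar{\mathcal F}$ has $e_L(f^*,\bar f)\le s_n$, where $0<s_n\to0$.

Let $T>0$ be an almost sure bound for every $V(Y_j\bar f_j(X))$ and $V(Y_jf_j^*(X))$. Define $L^T$ and $e_{L^T}$ by using $V^T=\min(V,T)$ in place of $V$.

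**Assumption B.** (Conversion formula) There are constants $\alpha,a_1,a_2>0$, $\beta\ge0$ and $0<\delta_0<1$ for which the following holds almost surely. If $0<\delta\le\delta_0$, $f\in\tilde{\mathcal F}$ and $e_{L^T}(f,\bar f)\le\delta$, then

$$e(f,\bar f)\le a_1\delta^\alpha,\qquad \operatorname{Var}\big(L^T(f,Z)-L(\bar f,Z)\big)\le a_2\delta^\beta.\tag{3}$$

A $w$-bracket is a set $\{g:l\le g\le l'\text{ pointwise}\}$ with $\|l'-l\|_2\le w$ in $L_2(P)$. Let $H_B(w,\mathcal H)$ be the logarithm of the least number of $w$-brackets covering $\mathcal H$. Put $\gamma=\min(\beta,1)$, $J^*=\max(J(f^*),1)$ and

$$\bar{\mathcal F}^L(t)=\{L^T(f,\cdot)-L(f^*,\cdot):f\in\bar{\mathcal F},\ J(f)\le J^*t\}.$$

Define $\mathcal F^L(t)$ in the same way from $\mathcal F$.

**Assumption C.** (Metric entropy) The positive numbers $a_3,a_4,a_5,\epsilon_n$ satisfy, for every $t\ge2$,

$$\int_{a_4D}^{a_3^{1/2}D^{\gamma/2}}H_B^{1/2}(w,\bar{\mathcal F}^L(t))\,dw\le a_5n^{1/2}D,\qquad D=\min\big(\epsilon_n^2+\lambda J^*(t/2-1),1\big).\tag{4}$$

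**Theorem 1** *There are $c,a_8>0$, depending only on $K,T,a_2,a_3,\delta_0$, with the following property. Suppose that Assumptions A–C hold with $a_4,a_5\le c$, and that $\lambda^{-1}\ge2\delta_n^{-2}J^*$, where*

$$\delta_n^2=\min\big(1,\ \max(\epsilon_n^2,2s_n)+4T(T+1)(n+1)^{-1}\big).$$

*Then, for any support points and with $a_1'=(4/3)^\alpha\max(a_1,\delta_0^{-\alpha})$,*

$$P\big(e(\hat f,\bar f)\ge a_1'\delta_n^{2\alpha}\big)\le3.5\exp\big(-a_8n(\lambda J^*)^{2-\gamma}\big).\tag{5}$$

*Moreover, for every $\rho\ge\max\big(\epsilon_n^2,\frac43(s_n+\lambda J^*)\big)$,*

$$P\big(e_{L^T}(\hat f,\bar f)\ge\rho\big)\le3.5\exp(-a_8n\rho^{2-\gamma}).\tag{6}$$

**Remarks:** Suppose that $\delta_n^2\le\delta_0$ and that $s_n\le\epsilon_n^2/4$; the latter is the standing assumption of Shen and Wang (2007). Then (6) with $\rho=\delta_n^2$ gives (5) with the printed constant $a_1$. WSP also allow $\alpha=\infty$, where the event in (5) must be read as $e(\hat f,\bar f)>0$. The same bound then follows from (6) once $\frac43\delta_n^2\le\delta_0$. Probabilities are outer probabilities where necessary.

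For hierarchies that grow with $n$, we have the following supplement.

**Proposition 1** *Suppose also that $V^T$ is $b_1$-Lipschitz, that $|h(x)-h(x')|\le b_2\|h\|_{\mathcal K}\|x-x'\|_1$ on $\mathcal X$ for all $h\in\mathcal F_1$, and that every point of $\mathcal X$ is within $\ell_1$-distance*

$$\eta=\frac{a_4\epsilon_n\lambda^{1/2}}{8(8T+4)b_1b_2K^{3/2}}$$

*of a support point. Then $c$ and $a_8$ can be chosen independently of $K$.*

## Appendix B: Technical Proofs

Write $Pg=Eg(Z)$, $P_ng=n^{-1}\sum_ig(Z_i)$ and $\nu g=Pg-P_ng$. Adding one fixed function to every member of a class does not change $H_B$.

**Lemma 1** *For all $w,t>0$, $\ H_B(Kw,\mathcal F^L(t/K))\le KH_B(w,\bar{\mathcal F}^L(t))$.*

**Proof of Lemma 1:** Fix a finite cover of $\bar{\mathcal F}^L(t)$ by $w$-brackets. Let $f\in\mathcal F$ have $J(f)\le J^*t/K$. For a node $j$ and an integer $N\ge1$, consider the vector with $k$th component $f_j+N(j-k)$. It satisfies (1) everywhere, and its penalty is $\frac12\|f_j\|_{\mathcal K}^2\le J^*t$.

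Since $V^T$ is bounded and monotone, as $N\to\infty$ the corresponding members of $\bar{\mathcal F}^L(t)$ converge pointwise to $K^{-1}V^T(y_jf_j(x))+c_j(z)$, where $c_j$ does not depend on $f$. One bracket contains infinitely many of these members, and hence their limit.

Summing these brackets over $j$ gives a $Kw$-bracket containing $L^T(f,\cdot)+\sum_jc_j$. The number of such sums is at most the $K$th power of the size of the cover. ∎

**Lemma 2** *Let $\mathcal H\subset L_2(P)$ be a nonrandom class of functions. Suppose that $\kappa,\xi>0$ and $0<2u\le v$ satisfy*

$$\kappa g\ge-1\ \text{ for all } g\in\mathcal H,\qquad \int_u^vH_B^{1/2}(w,\mathcal H)\,dw\le v\sqrt\xi .$$

*Then, outside an event of probability at most $1/(e^\xi-1)$, every $g\in\mathcal H$ satisfies*

$$\nu g\le\kappa(\|g\|_2+v)^2+\frac{5\xi}{n\kappa}+32v\sqrt{\xi/n}+4u.$$

**Proof of Lemma 2:** Let $\tau>0$ and $\tau h\ge-1$. Since $e^{-z}\le1-z+z^2$ for $z\ge-1$, independence gives $Ee^{n\tau\nu h}\le e^{n\tau^2\|h\|_2^2}$. By Markov's inequality,

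$$P\big(\nu h>\tau\|h\|_2^2+y/(n\tau)\big)\le e^{-y}.\tag{7}$$

When $h\ge0$, every $\tau>0$ is allowed.

Put $w_k=2^{-k}v$ and $H_k=H_B(w_k,\mathcal H)$, and choose $N\ge0$ with $2u\le w_N<4u$. As $H_B$ is nonincreasing in $w$,

$$\sum_{k=0}^Nw_k\sqrt{H_k}\le2\int_u^vH_B^{1/2}(w,\mathcal H)\,dw\le2v\sqrt\xi.\tag{8}$$

In particular, $H_0\le4\xi$.

Fix a minimal cover at each scale $w_k$. For $g\in\mathcal H$, let $l_k$ be the lower end of a bracket of that cover containing $g$, and set $g_k=\max(-1/\kappa,l_0,\dots,l_k)$. Then

$$g_0\le g_1\le\dots\le g_N\le g,\qquad\|g-g_k\|_2\le w_k .$$

Thus $g_k-g_{k-1}$ is nonnegative, with norm at most $2w_k$. As $g$ varies, there are at most $e^{H_0+\dots+H_k}$ different tuples $(g_0,\dots,g_k)$.

Put $y_k=\sum_{i\le k}(H_i+\xi)$. Apply (7) to each $g_0$ with $y=y_0$ and $\tau=\kappa$. Apply it to each $g_k-g_{k-1}$ with $y=y_k$ and $\tau=\sqrt{y_k/n}/(2w_k)$. Outside an event of probability at most $\sum_{k\ge0}e^{-(k+1)\xi}=1/(e^\xi-1)$, all $g$ and all $1\le k\le N$ satisfy

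$$\nu g_0\le\kappa(\|g\|_2+v)^2+\frac{5\xi}{n\kappa},\qquad \nu(g_k-g_{k-1})\le4w_k\sqrt{y_k/n}.$$

By subadditivity of the square root, $\sum_{k\ge i}w_k\le2w_i$ and (8),

$$\sum_{k=1}^N4w_k\sqrt{y_k}\le8\sum_{i=0}^Nw_i\big(\sqrt{H_i}+\sqrt\xi\big)\le32v\sqrt\xi .$$

Finally, $g\ge g_N$ gives $\nu(g-g_N)\le P(g-g_N)\le w_N<4u$. Adding the bounds proves the lemma. ∎

**Proof of Theorem 1:** Define the constants

$$R=8T+4,\qquad a=\max(a_2,T^2/\delta_0),\qquad M=(8a)^{1/2}+2R+(2K^3a_3)^{1/2},$$

$$\theta=\frac1{50M^2},\qquad c=\min\Big(\frac1{64K^2},\frac{\theta a_3^{1/2}}{2K^{3/2}}\Big),\qquad a_8=\theta^2 .$$

Put $g_f=L^T(f,\cdot)-L(f^*,\cdot)+e_L(f^*,\bar f)$, so that $Pg_f=e_{L^T}(f,\bar f)$. After one null set is discarded, $g_f\ge-2T$ and $\nu g_f\le2T$ for all $f$.

*Step 1: a large risk forces a large deviation.* Since $f^*$ is feasible in (2) and $L^T\le L$,

$$P_ng_{\hat f}+\lambda J(\hat f)\le s_n+\lambda J^*\le3\rho/4 .$$

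Suppose that $Pg_{\hat f}\ge\rho$. Then $r\le Pg_{\hat f}+\lambda J(\hat f)<2r$ for some $r=2^i\rho$ with $i\ge0$. Subtracting gives $\nu g_{\hat f}\ge r/4$, and so $r\le R$.

The variance in (3) never exceeds $T^2$, so its bound extends to all $\delta>0$ in the form $a\delta^\gamma$. Applying this to $\hat f$ and $f^*$ with $\delta=2r$ gives $\operatorname{Var}g_{\hat f}\le8ar^\gamma$. Also, $0\le Pg_{\hat f}\le2r\le2Rr^{\gamma/2}$. Hence

$$\lambda J(\hat f)\le2r,\qquad\|g_{\hat f}\|_2\le\big((8a)^{1/2}+2R\big)r^{\gamma/2},\qquad\nu g_{\hat f}\ge r/4.\tag{9}$$

*Step 2: such a deviation is unlikely.* Fix $r=2^i\rho\le R$. Put $\mathcal H=\{g_f:f\in\mathcal F,\ \lambda J(f)\le2r\}$ and $t=2Kr/(\lambda J^*)\ge2$. Since $\epsilon_n^2\le r$, the corresponding $D$ in (4) is at most $2Kr$. By Lemma 1,

$$H_B(Kw,\mathcal H)\le KH_B(w,\bar{\mathcal F}^L(t))\quad\text{for } w\ge a_4D.\tag{10}$$

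We apply Lemma 2 with

$$u=Ka_4D,\qquad v=Ka_3^{1/2}D^{\gamma/2},\qquad\kappa=\theta r^{1-\gamma},\qquad\xi=\theta^2nr^{2-\gamma}.$$

Here $2u\le v$ because $D\le1$ and $2a_4\le a_3^{1/2}$. Also, $2T\kappa\le\theta R^2\le1$. By (10) and (4),

$$\frac1v\int_u^vH_B^{1/2}(w,\mathcal H)\,dw\le\frac{K^{3/2}a_5n^{1/2}D}{v}\le\frac{2K^{3/2}a_5}{a_3^{1/2}}\,(nr^{2-\gamma})^{1/2}\le\sqrt\xi .$$

So the lemma applies. If (9) holds, then $g_{\hat f}\in\mathcal H$ and $\|g_{\hat f}\|_2+v\le Mr^{\gamma/2}$. Outside the exceptional event of the lemma, using $M\ge8$, we would obtain

$$\nu g_{\hat f}\le(M^2+5+32M)\theta r+8K^2a_4r\le\frac{6r}{50}+\frac r8<\frac r4 ,$$

contrary to (9). Thus (9) has probability at most $1/(e^\xi-1)$.

*Step 3: summation and conversion.* Let $q=\exp(-a_8n\rho^{2-\gamma})$. We may assume $q\le2/7$, since (6) is otherwise trivial. At $r=2^i\rho$ we have $e^{-\xi}\le q^{i+1}$. The probability in (6) is therefore at most

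$$\sum_{i\ge0}\frac{q^{i+1}}{1-q}=\frac q{(1-q)^2}\le3.5q .$$

Since $e\le1$, the first bound in (3) holds for all $\delta>0$ with the constant $\max(a_1,\delta_0^{-\alpha})$. Therefore

$$e_{L^T}(\hat f,\bar f)<\rho\quad\text{implies}\quad e(\hat f,\bar f)<\max(a_1,\delta_0^{-\alpha})\,\rho^\alpha.\tag{11}$$

If $\delta_n<1$, then $\rho=\frac43\delta_n^2$ is admissible in (6) and exceeds $\lambda J^*$, which gives (5). If $\delta_n=1$, the event in (5) is empty because $a_1'>1$. ∎

**Proof of Corollary 1:** For $y\ge1$, take $\rho=\frac43y\delta_n^2$ in (6) and (11). This gives

$$P\big(e(\hat f,\bar f)\ge a_1'y^\alpha\delta_n^{2\alpha}\big)\le3.5\exp\big(-a_8\,y\,n(\lambda J^*)^{2-\gamma}\big),$$

the event again being empty if $\delta_n=1$. Integrating this tail proves both claims. ∎

**Proof of Proposition 1:** Repeat the proof of Theorem 1 with the number $K$ replaced by $2$ in $M,c,t,u,v$ and (10). Then $D\ge r/R$. Put $d=4b_2\eta(Kr/\lambda)^{1/2}$, and restrict $\mathcal H$ to the nonrandom set of $f$ with $f_j-f_k\le d$ on $\mathcal X$ whenever $k\in par(j)$.

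Under (9), $\|\hat f_j\|_{\mathcal K}\le2(Kr/\lambda)^{1/2}$ for every $j$. Since $\hat f$ satisfies (1) at the support points, $g_{\hat f}$ lies in the restricted class.

It remains to prove (10). For $f$ in the restricted class, the vector $(f_k-kd)_{k\le K}$ lies in $\bar{\mathcal F}$ and has the same penalty. Its truncated loss differs from that of $f$ by at most

$$b_1Kd=\frac{a_4\epsilon_nr^{1/2}}{2R}\le\frac{a_4D}2 .$$

Widening each bracket by this amount on both sides gives $H_B(2w,\mathcal H)\le H_B(w,\bar{\mathcal F}^L(t))$ for $w\ge a_4D$. ∎

## Appendix C: Verification of the Examples in Section 4.2

In this appendix the assumptions have their printed form. Assumption B concerns $\bar{\mathcal F}$, and (4) has $\beta$ in place of $\gamma$. Assumption D bounds the mean absolute difference quotients of $f_j$ along the coordinate axes, over a ball of $\|\cdot\|_{\mathcal K}$. In both examples $s_n=1/n$ and $n\lambda J^*\to\infty$, so the printed probability bound tends to zero.

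**Example 1:** The vector with $f_1^*=2x_1+4x_2-1$ and $f_2^*=f_1^*-2$ has zero loss. So Assumption A holds, $J^*=10$, and we may take $T=1$. Assumption D holds for linear functions.

For Assumption B, $L(\bar f,Z)=0$ and $0\le L^T\le1$ give the variance bound with $\beta=1$. Now let $f\in\bar{\mathcal F}$ have $e_{L^T}(f,\bar f)<1/8$. Its margins at the three atoms are then positive. Its two components share a slope $\mathbf w$, because (1) holds on $\mathbb R^2$. The signs of $f_1$ give $\mathbf w^T\mathbf u>0$ and $\mathbf w^T\mathbf v>0$, so $f_j(2\mathbf v+S\mathbf u)>f_j(\mathbf v)>0$. Hence $e(f,\bar f)=0$, and we may take $\alpha=3$.

For Assumption C, each $V^T(f_j)$ is monotone in $S$ along the ray. Monotone functions from $\mathbb R$ to $[0,1]$ have $L_2$ bracketing entropy $O(1/w)$ under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). The three atoms add only a logarithmic term. The integral in (4) is thus $O(D^{1/4})$ uniformly in $t$. So (4) holds with $\epsilon_n^2=n^{-1/2}$ for large $n$, whatever $a_3,a_4,a_5$ are. Moreover, $\lambda J^*\le\delta_n^2/2$ and $\delta_n^{2\alpha}\sim n^{-3/2}$.

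Let $S_*$ be the largest observed $S$, and put $\zeta=2/S_*$ and $\mathbf x_*=2\mathbf v+S_*\mathbf u$. With probability tending to one, $n\le S_*\le n^{5/2}$ and each atom has frequency at least $1/5$. We claim that then, for large $n$,

$$\hat f_1=x_1+3x_2-1,\qquad\hat f_2=x_1+(1-\zeta)x_2-1 .$$

Both functions have zero training loss. By the subgradient condition, such a function minimizes the unconstrained cost at its node if there are weights $0\le\mu_x\le P_n\{x\}$, carried by points of margin one, with $\sum\mu_xy_xx=\lambda\mathbf w$ and $\sum\mu_xy_x=0$. The two slopes decompose as

$$(1,3)=2\mathbf v+3\mathbf u,\qquad(1,1-\zeta)=\big(1-\tfrac32\zeta+\zeta^2\big)\mathbf v+\tfrac12\zeta(1-\zeta)\,\mathbf x_* .$$

Take $\lambda$ times these coefficients as weights, and give the origin their sum. The weights are at most $5\lambda\le1/5$ at the atoms and at most $\lambda/S_*\le1/n$ at $\mathbf x_*$, as required.

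The slopes are unique by strict convexity of the penalty, and zero loss then fixes the intercepts. Finally, $\hat f_1-\hat f_2=(2+\zeta)x_2\ge0$ on the bounding box of the data, so the pair is feasible. This proves the claim.

On the ray, $\hat f_2=3-\zeta S$, which is negative for $S>3S_*/2$. Therefore

$$e(\hat f,\bar f)\ge\tfrac18(3S_*/2)^{-1/2}\ge n^{-5/4}/10 .$$

**Example 2:** Take $f^*=\bar f$ and $T=2$, so that Assumption A holds and $J^*=1$. Extend all functions to be constant near each atom, so that Assumption D holds.

For Assumption B, let $[f]$ denote $f$ clipped to $[-1,1]$. Then $L^T(f,z)=1-y[f](x)$, and $e_{L^T}(f,\bar f)=\frac12E|[f]-\bar f|$. Both quantities in (3) are at most $E([f]-\bar f)^2$. For $f=h_G+b$ and large $n$, with $d=\tau+\min(|b|,1)$,

$$e_{L^T}(f,\bar f)\ge d/8,\qquad E([f]-\bar f)^2\le4d^2+2k/N=O(d^\beta).$$

The first bound comes from the atoms outside $G$ at which $b\bar f\le0$. The functions $\bar f+b$ satisfy the same bounds with $\tau=k=0$. So Assumption B holds with $\alpha=\beta$.

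For Assumption C, take $\epsilon_n^2=\tau/\log n=2\lambda$. Counting the sets $G$ and discretizing $b\in[-2,2]$ gives entropy $O(n\tau\log n)$ at all scales $w\ge a_4\epsilon_n^2$. The squared integral in (4), divided by $nD^2$, is therefore $O(\tau^{\beta-1}\log^2n)$, which tends to zero. Also, $\delta_n^2\sim\tau/\log n$.

Since $N/n\to\infty$, with probability tending to one there are $k$ atoms each observed exactly once, with a flipped label. For this $G$, the empirical loss of $h_G$ is below that of $\bar f$ by at least $2k/n-\tau=\tau$, while $\lambda J(h_G)<\tau$.

Also with probability tending to one, $b=0$ is optimal among the functions $\bar f+b$. Indeed, their cost is convex in $b$, and its one-sided derivatives at zero tend to $\pm3/8$. Hence $\hat f$ is some $h_G+b$. Such a function has the wrong sign on all of $G$ if $|b|<1$, and on at least $N-k$ atoms otherwise. Its regret is thus at least $k/(4N)$, which is of order $\tau^\beta$.
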